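# Approximate Truthfulness in Hindsight: A Tight Threshold for Dynamic Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A static auction stays truthful when the seller's prior is wrong. The incentive guarantees of revenue-optimal dynamic mechanisms hold only in expectation, for a buyer whose beliefs about her future values match the seller's. We ask how much dynamic revenue survives if truthful bidding must be within $R$ of optimal *in hindsight, on every sequence of values*. For $T$ items and an additive, undiscounted buyer with values in $[0,1]$, the answer changes at $R=\Theta(T/\log^2T)$.

We give a non-clairvoyant, ex-post individually rational mechanism with $R=O(T/\log^2T)$, whatever the seller forecasts and whatever the buyer knows. If values are independent and their means are forecast correctly, it collects the full expected surplus from a truthful buyer, up to $O(\sqrt T)$. Conversely, every ex-post individually rational mechanism with $R=o(T/\log^2T)$ earns at most the revenue of separate Myerson auctions plus $o(T)$. Both bounds extend to any fixed number of buyers, the second for independent buyers with positive continuous densities.

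## 1 Introduction

A seller who runs repeated auctions must estimate the buyers' values from data. In a second-price auction with reserves, a bad estimate costs revenue but leaves incentives intact. Dynamic mechanisms, which link the auctions over time, can earn much more [Papadimitriou et al., 2016, Ashlagi et al., 2016, Mirrokni et al., 2016]. With bounded i.i.d. values they approach the entire surplus [Balseiro et al., 2018]. However, they charge a buyer for the utility she is *expected* to receive, so the estimate now also determines whether she should tell the truth.

Two lines of work have weakened this dependence. Non-clairvoyant mechanisms [Mirrokni et al., 2020] need the exact distribution of the current item only. Deng et al. [2019] allow an error of size $\Delta$ in that distribution. For a buyer who discounts the future, they bound her misreports in terms of $\Delta$ and obtain a third of the optimal dynamic revenue up to $O(\Delta^{1/3}T)$. In both cases the incentive guarantee needs an accurate estimate, and a buyer who knows her future values only through their distributions. An advertiser who knows her own campaign calendar need not fit this description.

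In this work, we remove these assumptions from the incentive guarantee. We require that, for every value sequence, no bid sequence beats truthful bidding by more than $R$. This covers arbitrary estimation error, serial correlation and foresight, and it needs no discounting. With $R=0$ only static revenue is possible. We determine the order of $R$ at which dynamic revenue becomes available, for values in $[0,1]$ and under ex-post individual rationality.

- **$R=O(T/\log^2T)$ suffices for the full surplus** (Theorem 3.1 and Corollary 3.1). Our mechanism sees one forecast per stage, which must not depend on the buyer's own bids. With independent values, correct means and truthful bids, it loses $O(\sqrt T)$ against the full surplus, and hence against the optimal clairvoyant mechanism.
- **$R=o(T/\log^2T)$ gives only static revenue**, up to $o(T)$ (Theorem 4.1). This holds for clairvoyant mechanisms and for every joint distribution of one buyer's values. For example, $R=T^{0.99}$ is asymptotically no better than $R=0$.

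We also give two variants that lose $O(T/\log T)$ in revenue when values are independent and means are correct. The first does so against every strategy that the buyer weakly prefers to truthful bidding. The second is exactly dynamically incentive-compatible in that environment, and has $R=O(T/\log T)$ in all environments. Our constants are large, so the results should be read asymptotically.

The difficulty is that items are allocated online. A seller who could wait would sell the grand bundle, which is exactly truthful. An online seller who charges the mean for each item must eventually stop serving a buyer whose values are low. If he reacts over a window of $\ell$ stages, then a buyer whose values oscillate at scale $\ell$ profits from announcing each change early. Our mechanism spreads its reaction over $\Theta(\log T)$ time scales, which makes the effect of the delay $O(1/\log T)$ at every scale. A quadratic charge then squares this error. For the lower bound, we show that the buyer's utility in any such online mechanism is within $O(\sqrt{RT}\log T)$ of a sum of single-item utilities.

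### Related Work

Our starting point is the robustness question of Deng et al. [2019]. They use a random posted price to make misreports quadratically costly. Our quadratic charge plays a similar role, but it vanishes on typical value sequences. Deng et al. [2020] compete with the full dynamic optimum in a clairvoyant environment, again for a discounting buyer. That exact truthfulness in hindsight leaves only static revenue is, to our knowledge, folklore; see the discussion of incentive notions in Mirrokni et al. [2020].

Linking many decisions to relax incentive constraints goes back to Jackson and Sonnenschein [2007], whose guarantees are Bayesian. Agrawal et al. [2018] obtain constant-factor revenue guarantees across several models of buyer behavior. Braverman et al. [2021] allow adversarial values and knowledge of the future. They extract a $1/e$ fraction of a known total value from a buyer whose strategies are restricted by limited liability. Our buyer may use any strategy. The quantity $R$ is the worst-case version, over the whole horizon, of the ex-post regret used in automated auction design [Dütting et al., 2019]. Balseiro et al. [2024] study the value of approximate incentive compatibility for a single item.

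Hedging over logarithmically many time scales appears in the prediction results of Drucker [2013] and Qiao and Valiant [2019]. Lemma 3.1(i) is a version of Hilbert's inequality. The logarithm in our lower bound is a nonlinear counterpart of the logarithmic norm of triangular truncation [Kwapień and Pełczyński, 1970]. Lemma 4.1 is the cycle argument of Rochet [1987] with slack. We know of no earlier sublinear bound on $R$ for an ex-post individually rational mechanism that approaches the full surplus, and of no earlier lower bound of this kind.

## 2 Preliminaries

A seller (he) offers one item in each of $T$ stages to a buyer (she). Her values are $v\in[0,1]^T$ and her bids are $b\in[0,1]^T$. At stage $t$ she receives the item with probability $x_t(b)$ and pays $p_t(b)$. Both are measurable and depend only on $b_1,\dots,b_t$. We call such an allocation rule *online*. For a mechanism with further randomness, $x_t$ and $p_t$ denote expectations over its coins. With $p=\sum_tp_t$, the buyer's utility is
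$$u(v;b)=\langle v,x(b)\rangle-p(b).$$
Logarithms are in base two. We fix $\delta\in(0,1/2)$, and constants in $O(\cdot)$ may depend on $\delta$.

**Non-Clairvoyant Mechanism.** At stage $t$ the seller receives a forecast $\mu_t\in[0,1]$ of $v_t$. The forecasts are arbitrary, except that they do not depend on the buyer's bids. A non-clairvoyant mechanism uses only $\mu_1,\dots,\mu_t$ at stage $t$. The horizon $T$ is known until Section 5.

**Incentive Constraints.** A mechanism is *$R$-incentive-compatible in hindsight* if
$$u(v;b)\le u(v;v)+R\qquad\text{for all }v,b\in[0,1]^T. \tag{$R$-HIC}$$
Then no strategy gains more than $R$ in expectation, under any distribution and any information. Conversely, since point masses are product distributions, $R$-HIC is necessary for this conclusion even if we ask for it only under all product distributions.

The classical notion, dynamic incentive compatibility (DIC), refers to one fixed product distribution and a buyer who learns $v_t$ at stage $t$. It requires truthful bidding to maximize her expected remaining utility after every history.

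**Participation Constraints.** A mechanism is *ex-post individually rational* if
$$u(v;v)\ge0\qquad\text{for all }v\in[0,1]^T. \tag{ex-post IR}$$

**Revenue Benchmarks.** For random values, let
$$\mathsf{Rev}=\mathbb E[p(v)],\qquad \mathsf{Wel}=\sum_t\mathbb E[v_t],\qquad \mathsf{Mye}=\sum_t\max_{z\ge 0} z\Pr[v_t\ge z].$$
Here $\mathsf{Mye}$ is the optimal static revenue, and $\mathsf{Wel}$ bounds the revenue of every ex-post IR mechanism. We measure a value sequence against the forecasts by its *shortfall*
$$\mathrm{short}(v)=\max_I\sum_{t\in I}(\mu_t-v_t),$$
where $I$ ranges over intervals of stages, including the empty one. The next assumption is used only for revenue guarantees.

**Assumption 1.** *The values are independent across stages, and $\sum_t(\mu_t-\mathbb E[v_t])^+\le\frac12T^{1-\delta}$.*

## 3 A Non-clairvoyant Mechanism with Sublinear Gain in Hindsight

### 3.1 The Mechanism

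A bank account mechanism summarizes the past by one balance. We use logarithmically many balances that decay at different rates. For a sequence $f$ indexed by $\mathbb Z$ and a rate $\alpha\in(0,1/2]$, let
$$(S_\alpha f)_t=\sum_{j\ge1}\alpha(1-\alpha)^{j-1}f_{t-j}.$$
Sequences indexed by stages are extended by zero. Set
$$m=\lfloor\log T\rfloor,\qquad K=\lfloor\delta m/4\rfloor,\qquad k_0=m-3K,\qquad\eta=1/K^2,$$
and assume that $T$ is large enough that $K\ge4$. Define a fast average $P$, a slow average $L$, and the deviation $D$ from the slow average:
$$P=\frac1K\sum_{k=k_0+1}^{k_0+K}S_{2^{-k}},\qquad L=\frac1K\sum_{k=k_0+K+1}^{k_0+2K}S_{2^{-k}},\qquad D=\mathrm{Id}-L.$$
Both $(Pf)_t$ and $(Lf)_t$ depend only on entries before $t$.

**Mechanism 1.** *Let $g_t=\mu_t-b_t$. Stage $t$ has three steps.*

**Withholding Level.** *With $\mathrm{clip}$ denoting projection onto $[0,1]$, set*
$$w_t=\mathrm{clip}\Big((Pg)_t-\eta+\big((2L-L^2)w\big)_t\Big).$$

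**Allocation.** *Allocate the item with probability $x_t=1-(Pw)_t$.*

**Payment.** *Let $\mathrm{bill}_t=\sum_{s\le t}\big(\mu_sx_s+\frac12(Dw)_s^2\big)$. Choose $p_t$ so that*
$$\sum_{s\le t}p_s=\min\Big(\mathrm{bill}_t,\ \sum_{s\le t}b_sx_s\Big).$$

The mechanism sells each item at its forecast value and withholds supply when bids stay below the forecasts. It charges for changes in the withholding level, and it waives whatever exceeds the total reported value. Since $(S_\alpha f)_{t+1}=(1-\alpha)(S_\alpha f)_t+\alpha f_t$, each stage takes $O(\log T)$ arithmetic operations.

**Theorem 3.1.** *For every sequence of forecasts, Mechanism 1 has non-negative payments, is ex-post IR, and is $R$-HIC with $R=O(T/\log^2T)$. If the buyer bids truthfully and $\mathrm{short}(v)\le T^{1-\delta}$, then she receives every item and pays $\min(\sum_t\mu_t,\sum_tv_t)$. The same holds if the mechanism is stopped after any number $\tau\le T$ of stages.*

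The theorem involves no probability distribution. Independence is one way to ensure a small shortfall.

**Corollary 3.1.** *Under Assumption 1, Mechanism 1 has*
$$\mathsf{Rev}\ge\mathsf{Wel}-\sum_t(\mathbb E[v_t]-\mu_t)^+-O(\sqrt T).$$

In particular, a seller whose estimates of the means have error at most a known $\Delta$ can lower them by $\Delta$, truncating at zero, and lose at most $2\Delta T+O(\sqrt T)$. If his error bound is wrong he may lose more revenue, but the incentive and participation guarantees remain.

### 3.2 Analysis

Fix $\tau\le T$ and regard $g$ and $w$ as zero outside $\{1,\dots,\tau\}$. Norms and inner products are those of $\ell^2(\mathbb Z)$. Omitted proofs are in the Appendix.

#### 3.2.1 Averaging over Many Time Scales

The adjoint $P^*$ averages over the future as $P$ averages over the past. A buyer with foresight would like $w$ to respond to $P^*(\mu-v)$, whereas the mechanism can compute only $P(\mu-v)$. The two are close on every sequence.

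**Lemma 3.1.** *For every $f\in\ell^2(\mathbb Z)$:*

*(i) $\|(P-P^*)f\|\le\frac{12}K\|f\|$ and $\|(L-L^*)f\|\le\frac{12}K\|f\|$;*

*(ii) $\|(P-P^*)f\|\le\frac{48}K\|Df\|+4\eta\|f\|$.*

At the same time, $P$ ignores short fluctuations.

**Lemma 3.2.** *If $\mathrm{short}(v)\le T^{1-\delta}$ and $h=\mu-v$, then $(Ph)_t\le\eta$ and $(P^*h)_t\le\eta$ for all $t$.*

#### 3.2.2 The Buyer's Gain

Suppose that a buyer with values $v$ could choose any withholding levels $y\in[0,1]^\tau$ but had to pay the whole bill. Her utility would be
$$\Phi_v(y)=\sum_{t=1}^\tau\Big[(v_t-\mu_t)\big(1-(Py)_t\big)-\tfrac12(Dy)_t^2\Big].$$
Up to boundary terms, the gradient of this concave function is $P^*(\mu-v)-D^*Dy$. The rule for $w_t$ imposes the corresponding optimality condition, shifted by $\eta$, with each adjoint replaced by its online counterpart. Write $w(b)$ for the levels produced by the bids $b$, and let $C_0=1808$.

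**Lemma 3.3.** *For all $v,y\in[0,1]^\tau$, we have $\Phi_v(y)\le\Phi_v(w(v))+(C_0-2)\eta T$.*

One available choice is to withhold everything, which gives utility close to zero. It follows that little ever has to be waived.

**Lemma 3.4.** *For all bids $b$, we have $0\le\mathrm{bill}_\tau-p(b)\le C_0\eta T$.*

*Proof of Theorem 3.1.* The cumulative payment is the minimum of two non-decreasing sequences, so payments are non-negative. It never exceeds the reported value received, which gives ex-post IR. By Lemmas 3.3 and 3.4,
$$u(v;b)\le\Phi_v(w(b))+C_0\eta T\le\Phi_v(w(v))+2C_0\eta T\le u(v;v)+2C_0\eta T,$$
and $\eta=O(1/\log^2T)$. Finally, let $b=v$ and $\mathrm{short}(v)\le T^{1-\delta}$. Lemma 3.2 and induction on $t$ give $w_t=0$ for all $t$. Hence $x_t=1$ and the bill is $\sum_t\mu_t$. $\square$

### 3.3 Strategic Bidding and Exact DIC

An approximate incentive guarantee leaves the buyer some reason to deviate. A small discount protects the revenue against all such deviations.

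**Theorem 3.2.** *Run Mechanism 1 with $(1-1/K)\mu_t$ in place of $\mu_t$. For every joint distribution of values and bids with $\mathbb E[u(v;b)]\ge\mathbb E[u(v;v)]$,*
$$\mathbb E[p(b)]\ge\sum_t\mu_t-T\Pr\big[\mathrm{short}(v)>T^{1-\delta}\big]-O(T/\log T),$$
*where the shortfall is measured against the original forecasts.*

This covers the best response of a buyer with any information about her future values. Alternatively, the seller can keep the exact Bayesian guarantee of earlier mechanisms and add a sublinear guarantee in hindsight.

**Mechanism 2.** *Set $w_t=\mathbf 1\{(Pg)_t>\eta\}$, allocate with probability $x_t=1-(Pw)_t$, and charge $\mu_tx_t$. In addition, pay the buyer $13T/K$ at the first stage.*

**Theorem 3.3.** *For every sequence of forecasts, Mechanism 2 is ex-post IR and $O(T/\log T)$-HIC. If the values are independent with $\mathbb E[v_t]=\mu_t$, it is also exactly DIC and has $\mathsf{Rev}\ge\mathsf{Wel}-O(T/\log T)$.*

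Here DIC holds with indifference. Mixing in a random posted price, as in Deng et al. [2019], makes it strict. We do not know whether exact DIC and revenue $\mathsf{Wel}-o(T)$ are compatible with $R=O(T/\log^2T)$.

## 4 A Matching Lower Bound

### 4.1 The Threshold

In this section the seller may know all distributions in advance, and $T\ge2$.

**Theorem 4.1.** *For every distribution of $v$ on $[0,1]^T$, every ex-post IR and $R$-HIC mechanism satisfies*
$$\mathsf{Rev}\le\mathsf{Mye}+29\,T\left(\frac{R\log^2T}{T}\right)^{1/4}.$$

Together with Theorem 3.1 and Corollary 3.1, this gives the threshold.

**Corollary 4.1.** *Let the values be i.i.d. from a fixed distribution on $[0,1]$. Let $c$ be any constant strictly between its monopoly revenue and its mean. The infimum of those $R$ for which an ex-post IR, $R$-HIC mechanism has $\mathsf{Rev}\ge cT$ is $\Theta(T/\log^2T)$.*

For uniform values, for instance, earning $0.26\,T$ requires the same order of $R$ as earning $T/2-O(\sqrt T)$.

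### 4.2 Analysis

Let $x:[0,1]^\ell\to[0,1]^\ell$ be an allocation rule. Call a real function $f$ an *$R$-potential* for $x$ if
$$f(v)\ge f(b)+\langle v-b,x(b)\rangle-R\qquad\text{for all }v,b.$$
A mechanism is $R$-HIC exactly when $U(v)=u(v;v)$ is an $R$-potential for its allocation rule.

Call a pair $(V,B)$ of finitely supported random points of $[0,1]^\ell$ *balanced* if $V$ and $B$ have the same distribution. Define
$$r(x)=\sup_{(V,B)\text{ balanced}}\mathbb E\langle V-B,x(B)\rangle\in[0,\ell].$$

**Lemma 4.1.** *The rule $x$ has an $R$-potential if and only if $R\ge r(x)$.*

We call an $r(x)$-potential *tight*. The next lemma is an approximate form of revenue equivalence. We write $\mathrm{osc}(f)=\sup f-\inf f$.

**Lemma 4.2.** *If $f$ and $\tilde f$ are $R$-potentials for the same rule on at most $\ell$ coordinates, and $R\le\ell$, then $\mathrm{osc}(f-\tilde f)\le5\sqrt{R\ell}$.*

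Now cut the horizon in two and write $v=(v',v'')$. The allocation in the first part ignores $v''$, so Lemma 4.2 shows that the utility nearly separates across the cut. To repeat this argument, the two parts must *share* the slack $r(x)$. We achieve this by averaging the second part over histories on which the first part is most manipulable.

**Lemma 4.3.** *Let $x$ be online on $\ell=\ell'+\ell''$ coordinates, and let $\varepsilon>0$. There are online rules $x'$ and $x''$, on $\ell'$ and $\ell''$ coordinates, such that $r(x')+r(x'')\le r(x)+\varepsilon$ and any tight potentials $f,f',f''$ of the three rules satisfy*
$$\mathrm{osc}\big(f(v',v'')-f'(v')-f''(v'')\big)\le15\sqrt{r(x)\ell}.$$

By the Cauchy–Schwarz inequality, each of the $\lceil\log T\rceil$ levels of the recursion then costs $O(\sqrt{RT})$.

**Theorem 4.2.** *Consider an $R$-HIC mechanism with $0<R\le T$. There are convex, non-decreasing, $1$-Lipschitz functions $\psi_t$ on $[0,1]$, with $\psi_t(0)=0$, such that*
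$$\mathrm{osc}\Big(u(v;v)-\sum_t\psi_t(v_t)\Big)\le50\sqrt{RT}\log T.$$

Each $\psi_t$ is the utility function of a truthful single-item auction. Theorem 4.1 follows by comparing the mechanism's payment with the payments in smoothed versions of these auctions (Appendix C.5).

## 5 Multiple Buyers and Contextual Auctions

### 5.1 Multiple Buyers

With $n$ buyers and one item per stage, we require $R$-HIC and ex-post IR for each buyer and every fixed sequence of the other buyers' bids. Now $\mathsf{Wel}=\sum_t\mathbb E[\max_iv_t^i]$, and $\mathsf{Mye}$ is the revenue from running the optimal single-item auction at each stage. The forecast $\mu_t^i$ refers to buyer $i$'s second-price surplus $(v_t^i-\max_{j\ne i}v_t^j)^+$. Following the familiar device of adding entry fees to a second-price auction [Yao, 2015], we apply Mechanism 1 to this surplus.

**Theorem 5.1.** *(i) There is a non-clairvoyant $n$-buyer mechanism that is ex-post IR and $O(T/\log^2T)$-HIC for all forecasts. If the value profiles are independent across stages and the forecasts equal the expected surpluses, then $\mathsf{Rev}\ge\mathsf{Wel}-O(n\sqrt T)$.*

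*(ii) Suppose that the buyers' value sequences are mutually independent and each $v_t^i$ has a positive continuous density on $[0,1]$. Then every ex-post IR, $R$-HIC mechanism has $\mathsf{Rev}\le\mathsf{Mye}+29nT(R\log^2T/T)^{1/4}$.*

### 5.2 Contextual Auctions

The model of Deng et al. [2019] also allows an unknown horizon and items of different scales. Each can be accommodated.

**Proposition 5.1.** *In each of the following single-buyer settings there is a non-clairvoyant, ex-post IR mechanism with the stated guarantees. The revenue bounds assume independent values with $\mu_t=\mathbb E[v_t]$.*

*(i) If $T$ is unknown, the mechanism is $O(T/\log^2T)$-HIC and has $\mathsf{Rev}\ge\mathsf{Wel}-O(\sqrt T)$, for all $T\ge2$.*

*(ii) Let $v_t\in[0,a_t]$ for positive integers $a_t$ revealed online, with known sum $A$. The mechanism is $O(A/\log^2A)$-HIC. If $\max_ta_t\le A^{1-3\delta}$, it has $\mathsf{Rev}\ge\mathsf{Wel}-O(\sqrt{A\max_ta_t})$.*

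In a contextual auction with unit scales, $v_t=\langle\sigma,\zeta_t\rangle+\varepsilon_t\in[0,1]$, where $\sigma$ is the buyer's preference vector, $\zeta_t$ is the context and $\varepsilon_t$ is noise. Suppose that the pairs $(\zeta_t,\varepsilon_t)$ are i.i.d. By Corollary 3.1, a seller who knows the single number $\mathbb E[v_t]$ has regret $O(\sqrt T)$ against the full surplus under truthful bidding. By Theorem 3.2, he can obtain regret $O(T/\log T)$ against a patient, best-responding buyer who knows $\sigma$ and all contexts and noise in advance. Some outside information of this kind is needed, since no-regret learning from a patient buyer's own bids is impossible in general [Amin et al., 2013].

# Appendix

## A Helper Lemmas

The operators $P$, $L$ and $D$ are convolutions with summable kernels. They therefore commute with one another and with their adjoints. In particular, $\|D^*f\|=\|Df\|$. The kernels of $P$ and $L$ are non-increasing probability distributions on $\{1,2,\dots\}$, so $x_t\in[0,1]$ in both mechanisms.

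**Lemma A.1.** *Let $y\in[0,1]^\tau$, and let $\mathbf 1$ be the indicator of $\{1,\dots,\tau\}$. Each of the following is at most $\eta T$:*
$$\sum_{t=1}^\tau\big(1-(P\mathbf 1)_t\big),\qquad\sum_{t=1}^\tau(D\mathbf 1)_t^2,\qquad\sum_{t>\tau}(Dy)_t^2.$$

*Proof.* Let $J_P$ and $J_L$ be random lags drawn from the two kernels. The kernel of $S_\alpha$ has mean $1/\alpha$. Both lags therefore have mean at most $2^{k_0+2K}\le T2^{-K}\le\eta T$, using $K\ge4$. For $1\le t\le\tau$,
$$1-(P\mathbf 1)_t=\Pr[J_P\ge t],\qquad(D\mathbf 1)_t=\Pr[J_L\ge t].$$
For $i\ge1$, we have $|(Dy)_{\tau+i}|=(Ly)_{\tau+i}\le\Pr[J_L\ge i]$. Summing these tail probabilities proves the claim. $\square$

**Lemma A.2.** *Under Assumption 1, $\Pr[\mathrm{short}(v)>T^{1-\delta}]\le T^2\exp(-T^{1-2\delta}/2)$.*

*Proof.* On this event, some interval $I$ has $\sum_{t\in I}(\mathbb E[v_t]-v_t)>\frac12T^{1-\delta}$. Apply Hoeffding's inequality to each of the at most $T^2$ nonempty intervals. $\square$

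## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

*Proof.* By Plancherel's theorem it suffices to compare Fourier multipliers, which we denote by hats. At frequency $\omega\in(0,2\pi)$, put $s=e^{i\omega}-1$ and $\rho=|s|$, so that $\operatorname{Re}s=-\rho^2/2$. Then
$$\hat S_\alpha=\frac{\alpha}{\alpha+s},\qquad|\alpha+s|^2=\alpha^2+(1-\alpha)\rho^2.$$
Since $\alpha\le1/2$,
$$|\operatorname{Im}\hat S_\alpha|\le\frac{\alpha\rho}{\alpha^2+\rho^2/2}\le\min\Big(\frac\rho\alpha,\frac{2\alpha}\rho\Big). \tag{1}$$
Sum (1) over distinct powers of two. Those with $\alpha>\rho$ contribute at most $2$, and those with $\alpha\le\rho$ contribute at most $4$. So $|\operatorname{Im}\hat P|$ and $|\operatorname{Im}\hat L|$ are at most $6/K$. The multiplier of $P-P^*$ is $2i\operatorname{Im}\hat P$, and likewise for $L$. This proves (i).

For (ii), observe that
$$\operatorname{Re}(1-\hat S_\alpha)=\frac{(1-\alpha/2)\rho^2}{\alpha^2+(1-\alpha)\rho^2}$$
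is always non-negative, and is at least $1/2$ when $\alpha\le\rho$. Let $\beta=2^{-(k_0+K)}$ be the smallest rate in $P$. The rates in $L$ are $\beta2^{-j}$ for $1\le j\le K$.

If $\rho\ge\beta2^{-K/2}$, then at least half of the rates in $L$ are at most $\rho$. Hence $|\hat D|\ge1/4$, and $2|\operatorname{Im}\hat P|\le12/K\le48|\hat D|/K$.

If $\rho<\beta2^{-K/2}$, then (1) and $K\ge4$ give
$$2|\operatorname{Im}\hat P|\le\frac{4\rho}{\beta K}\le\frac{4\cdot2^{-K/2}}{K}\le4\eta.$$

Thus $2|\operatorname{Im}\hat P|\le48|\hat D|/K+4\eta$ at every frequency, and (ii) follows from the triangle inequality. $\square$

### B.2 Proof of Lemma 3.2

*Proof.* Let $\pi_1\ge\pi_2\ge\cdots$ be the kernel of $P$. Summation by parts gives
$$(Ph)_t=\sum_{j\ge1}(\pi_j-\pi_{j+1})\sum_{i=1}^jh_{t-i}\le\pi_1T^{1-\delta}.$$
The same bound holds for $P^*$, with $h_{t+i}$ in place of $h_{t-i}$. Now $\pi_1\le2^{-k_0}/K$, and
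$$T^{1-\delta}\le2^{(m+1)(1-\delta)}\le2^{m-4K+1}=2^{k_0-K+1}.$$
The product is at most $2^{1-K}/K\le\eta$. $\square$

### B.3 Proof of Lemma 3.3

*Proof.* Let $h=\mu-v$, $w=w(v)$ and $d=y-w$. All three are supported on $\{1,\dots,\tau\}$ and have norm at most $\sqrt T$. Define
$$\tilde\Phi(y)=-\sum_th_t+\langle h,Py\rangle-\tfrac12\|Dy\|^2.$$
By Lemma A.1, $\tilde\Phi\le\Phi_v\le\tilde\Phi+\eta T/2$ on $[0,1]^\tau$. Expanding the square gives
$$\tilde\Phi(y)-\tilde\Phi(w)=\langle h,Pd\rangle-\langle Dw,Dd\rangle-\tfrac12\|Dd\|^2=X_1+X_2+X_3-\tfrac12\|Dd\|^2,$$
where
$$X_1=\langle Ph-D^2w,d\rangle,\qquad X_2=\langle h,(P-P^*)d\rangle,\qquad X_3=\langle D^2w,d\rangle-\langle Dw,Dd\rangle.$$

Since $2L-L^2=\mathrm{Id}-D^2$, the mechanism sets $w_t=\mathrm{clip}(w_t+e_t)$ with $e_t=(Ph)_t-\eta-(D^2w)_t$. If $e_t>0$ then $w_t=1$, and if $e_t<0$ then $w_t=0$. So $e_td_t\le0$ for $1\le t\le\tau$, and
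$$X_1\le\eta\sum_td_t\le\eta T.$$

By Lemma 3.1(ii),
$$X_2\le\frac{48}K\sqrt T\,\|Dd\|+4\eta T.$$

Since $D$ commutes with $D^*$ and $D-D^*=L^*-L$, Lemma 3.1(i) gives
$$X_3=\langle D(D-D^*)w,d\rangle=\langle(D-D^*)w,D^*d\rangle\le\frac{12}K\sqrt T\,\|Dd\|.$$

Altogether,
$$\tilde\Phi(y)-\tilde\Phi(w)\le5\eta T+\frac{60}K\sqrt T\,\|Dd\|-\frac12\|Dd\|^2\le1805\,\eta T.$$
Passing from $\tilde\Phi$ to $\Phi_v$ adds at most $\eta T/2$. $\square$

### B.4 Proof of Lemma 3.4

*Proof.* The waived amount is
$$\big(\mathrm{bill}_\tau-\langle b,x(b)\rangle\big)^+=\big(-\Phi_b(w(b))\big)^+.$$
Lemma A.1 gives $\Phi_b(\mathbf 1)\ge-\frac32\eta T$. Lemma 3.3, applied with $v=b$ and $y=\mathbf 1$, then gives $\Phi_b(w(b))\ge-C_0\eta T$. $\square$

### B.5 Proof of Corollary 3.1

*Proof.* Payments are non-negative, so Theorem 3.1 and Lemma A.2 give
$$\mathsf{Rev}\ge\mathbb E\Big[\min\Big(\sum_t\mu_t,\sum_tv_t\Big)\Big]-T^3\exp(-T^{1-2\delta}/2).$$
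The last term is $O(1)$. The minimum is at least
$$\mathsf{Wel}-\sum_t(\mathbb E[v_t]-\mu_t)^+-\Big|\sum_tv_t-\mathsf{Wel}\Big|,$$
and $\sum_tv_t$ has variance at most $T/4$. The same argument applies if the mechanism stops after $\tau\le T$ stages. $\square$

### B.6 Proof of Theorem 3.2

*Proof.* Let $\mu'=(1-1/K)\mu$, $h=\mu-v$ and $G=u(v;v)-u(v;b)$. Let $w$ and $x$ be generated by $b$, and put $Z=\sum_t\mu_t(1-x_t)$. By Lemma 3.4,
$$p(b)\ge\langle\mu',x\rangle-C_0\eta T\ge\sum_t\mu_t-Z-T/K-C_0\eta T. \tag{2}$$

Suppose first that $\mathrm{short}(v)\le T^{1-\delta}$. The shortfall against $\mu'$ is no larger, so Theorem 3.1 gives $u(v;v)\ge\sum_t(v_t-\mu'_t)$. With the first inequality in (2),
$$G\ge\sum_t(v_t-\mu'_t)(1-x_t)-C_0\eta T=\frac ZK-\langle P^*h,w\rangle-C_0\eta T.$$
Lemma 3.2 gives $\langle P^*h,w\rangle\le\eta T$. Therefore $Z\le KG+(C_0+1)T/K$, and (2) yields
$$p(b)\ge\sum_t\mu_t-KG-O(T/K).$$

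For any other $v$, we have $p(b)\ge0\ge\sum_t\mu_t-T$. Also $KG\ge-2C_0T/K$, because the mechanism is $2C_0\eta T$-HIC. So the last display holds with an additional term $-T$. Taking expectations and using $\mathbb E[G]\le0$ completes the proof. $\square$

### B.7 Proof of Theorem 3.3

*Proof.* Let $h=\mu-v$. Withholding levels $y\in[0,1]^T$ give the buyer utility
$$\frac{13T}K-\sum_th_t\big(1-(Py)_t\big).$$
Let $w$ be the truthful levels and $d=y-w$. The rule for $w$ gives $((Ph)_t-\eta)d_t\le0$. By Lemma 3.1(i), the gain from $y$ is
$$\langle P^*h,d\rangle\le\langle(P^*-P)h,d\rangle+\eta T\le(12/K+\eta)T.$$
This proves the HIC bound. By Lemma A.1, $y=\mathbf 1$ gives utility at least $13T/K-\eta T$. The truthful utility is therefore at least $(1/K-2\eta)T\ge0$.

Now let the values be independent with means $\mu_t$. The outcome of stage $t$ is determined by earlier bids. So the current bid does not affect the current utility, and each later stage has expected utility zero under every strategy. This proves DIC. Finally, by Lemmas 3.2 and A.2, every item is sold at price $\mu_t$ except with probability $O(1/T)$. The revenue bound follows. $\square$

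## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 4.1

*Proof.* If an $R$-potential exists, take expectations in its defining inequality over a balanced pair. This gives $r(x)\le R$.

Conversely, let $r=r(x)$ and define
$$f(v)=\sup\sum_{i=0}^{k-1}\big(\langle z_{i+1}-z_i,x(z_i)\rangle-r\big),$$
where the supremum is over all finite chains $0=z_0,z_1,\dots,z_k=v$ in the cube. Adding the step from $v$ to $0$ closes a chain into a cycle, and the endpoints of a uniformly random step of a cycle form a balanced pair. Each sum is therefore at most $\langle v,x(v)\rangle+r$, so $f$ is finite. Appending $v$ to the chains that end at $b$ shows that $f$ is an $r$-potential. It is then an $R$-potential for every $R\ge r$. $\square$

### C.2 Proof of Lemma 4.2

*Proof.* Fix $v$, $b$ and an integer $k\ge1$. Let $d=(v-b)/k$ and $z_i=b+id$. Then
$$f(z_{i+1})-f(z_i)\le\langle d,x(z_{i+1})\rangle+R,\qquad\tilde f(z_{i+1})-\tilde f(z_i)\ge\langle d,x(z_i)\rangle-R.$$
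Subtracting and summing over $i$ gives
$$(f-\tilde f)(v)-(f-\tilde f)(b)\le\langle d,x(v)-x(b)\rangle+2kR\le\ell/k+2kR.$$
If $R>0$, take $k=\lceil\sqrt{\ell/R}\rceil\le2\sqrt{\ell/R}$. If $R=0$, let $k\to\infty$. $\square$

### C.3 Proof of Lemma 4.3

*Proof.* Since $x$ is online, we can write $x(v',v'')=(x'(v'),\chi(v',v''))$. Choose a balanced pair $(V,B)$ on the first $\ell'$ coordinates with
$$\mathbb E\langle V-B,x'(B)\rangle\ge r(x')-\varepsilon,$$
and define $x''(v'')=\mathbb E[\chi(B,v'')]$. Both $x'$ and $x''$ are online.

Let $(V'',B'')$ be any balanced pair on the last $\ell''$ coordinates, drawn independently of $(V,B)$. Then $((V,V''),(B,B''))$ is balanced, and independence gives
$$r(x)\ge\mathbb E\langle V-B,x'(B)\rangle+\mathbb E\langle V''-B'',x''(B'')\rangle.$$
Taking the supremum over $(V'',B'')$ shows that $r(x')+r(x'')\le r(x)+\varepsilon$.

Let $r=r(x)$ and $\kappa=5\sqrt{r\ell}$. For each $v''$, the function $f(\cdot,v'')$ is an $r$-potential for $x'$. The function $\bar f(v'')=\mathbb E[f(B,v'')]$ is an $r$-potential for $x''$. By Lemma 4.1, $r(x')\le r$ and $r(x'')\le r$, so $f'$ and $f''$ are $r$-potentials too.

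Lemma 4.2 now gives $\mathrm{osc}(f(\cdot,v'')-f')\le\kappa$ for every $v''$. Comparing the value of this function at $v'$ with its average at $B$,
$$\big|f(v',v'')-f'(v')-\bar f(v'')+\mathbb E[f'(B)]\big|\le\kappa.$$
So $f-f'-\bar f$ has oscillation at most $2\kappa$. Lemma 4.2 also gives $\mathrm{osc}(\bar f-f'')\le\kappa$. The total is $3\kappa$. $\square$

### C.4 Proof of Theorem 4.2

*Proof.* Let $\mathrm{dist}(f)$ be the infimum of $\mathrm{osc}(f(v)-\sum_t\psi_t(v_t))$ over convex, non-decreasing, $1$-Lipschitz functions $\psi_t$. We show by induction on $k$ that every tight potential $f$ of an online rule $x$ on $\ell\le2^k$ coordinates satisfies
$$\mathrm{dist}(f)\le15(k+1)\sqrt{r(x)\ell}. \tag{3}$$

For $\ell=1$, let $\psi(v)=\sup_b\{f(b)+(v-b)x(b)\}$. This is a supremum of affine functions with slopes in $[0,1]$, and $f\le\psi\le f+r(x)$. So $\mathrm{dist}(f)\le r(x)\le\sqrt{r(x)}$.

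For $\ell\ge2$, apply Lemma 4.3 with $1\le\ell',\ell''\le2^{k-1}$. The induction hypothesis and the Cauchy–Schwarz inequality give
$$\begin{aligned}\mathrm{dist}(f)&\le15\sqrt{r(x)\ell}+15k\Big(\sqrt{r(x')\ell'}+\sqrt{r(x'')\ell''}\Big)\\&\le15\sqrt{r(x)\ell}+15k\sqrt{(r(x)+\varepsilon)\ell}.\end{aligned}$$
Letting $\varepsilon\to0$ proves (3).

For an $R$-HIC mechanism, $r(x)\le R$, and both $U$ and a tight potential $f$ are $R$-potentials. By Lemma 4.2 and (3),
$$\mathrm{dist}(U)\le(15\lceil\log T\rceil+20)\sqrt{RT}<50\sqrt{RT}\log T.$$
Subtracting constants makes $\psi_t(0)=0$ without changing the oscillation. $\square$

### C.5 Proof of Theorem 4.1

We prove a pointwise inequality that also serves for several buyers.

**Lemma C.1.** *Consider an ex-post IR, $R$-HIC mechanism with $R>0$, and let $\Gamma=50\sqrt{RT}\log T$. There are non-decreasing functions $\bar x_t:[0,1]\to[0,1]$ such that, for all $v$ and all numbers $\varphi_t\in[0,v_t]$,*
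$$p(v)-\sum_t\varphi_tx_t(v)\le\sum_t\Big[(v_t-\varphi_t)\bar x_t(v_t)-\int_0^{v_t}\bar x_t\Big]+4\sqrt{\Gamma T}.$$

*Proof.* If $\Gamma>T$, take $\bar x_t=0$, since ex-post IR gives $p(v)\le T$. Otherwise $R\le\Gamma\le T$. Take the functions $\psi_t$ from Theorem 4.2. Since $U(0)\ge0$,
$$p(v)=\langle v,x(v)\rangle-U(v)\le\sum_t\big(v_tx_t(v)-\psi_t(v_t)\big)+\Gamma. \tag{4}$$
Since $U$ is an $R$-potential, for all $z\in[0,1]^T$,
$$\sum_t\big(\psi_t(z_t)-\psi_t(v_t)\big)\ge\langle z-v,x(v)\rangle-2\Gamma. \tag{5}$$
Extend each $\psi_t$ beyond $1$ with slope $1$. It remains convex, and (5) holds for all $z\ge0$ because $x_t\le1$.

Set $\theta=\sqrt{\Gamma/T}$ and $\bar x_t(s)=(\psi_t(s+\theta)-\psi_t(s))/\theta$. This function is non-decreasing with values in $[0,1]$. In (5), take $z_t=v_t+\theta$ where $x_t(v)>\bar x_t(v_t)$, and $z_t=v_t$ elsewhere. This gives
$$\sum_t\big(x_t(v)-\bar x_t(v_t)\big)^+\le2\Gamma/\theta. \tag{6}$$
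Since $\psi_t$ is non-negative and $1$-Lipschitz,
$$\int_0^{v_t}\bar x_t\le\frac1\theta\int_{v_t}^{v_t+\theta}\psi_t\le\psi_t(v_t)+\theta. \tag{7}$$
Subtract $\sum_t\varphi_tx_t(v)$ from (4). Then apply (6) and (7), using $0\le v_t-\varphi_t\le1$. The total error is $\Gamma+2\Gamma/\theta+\theta T\le4\sqrt{\Gamma T}$. $\square$

*Proof of Theorem 4.1.* For $R>0$, apply Lemma C.1 with $\varphi_t=0$. The $t$-th summand is the payment in a truthful, individually rational single-item auction. Its expectation is at most the monopoly revenue for $v_t$ [Myerson, 1981]. Moreover, $4\sqrt{\Gamma T}\le29T(R\log^2T/T)^{1/4}$. The case $R=0$ follows by letting $R\to0$. $\square$

## D Omitted Proofs in Section 5

### D.1 Proof of Theorem 5.1

*Proof.* (i) Let $c_t^i=\max_{j\ne i}b_t^j$ and $\tilde b_t^i=(b_t^i-c_t^i)^+$. For each buyer $i$, run a copy of Mechanism 1 on $\tilde b^i$ with forecasts $\mu^i$, and charge her its payments. Let $x_t^i$ be the allocation probability of that copy. At stage $t$ the highest bidder $i$, with ties broken in a fixed order, receives the item with probability $x_t^i$ and additionally pays $c_t^ix_t^i$.

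Fix the other buyers' bids and let $\tilde v_t^i=(v_t^i-c_t^i)^+$. Buyer $i$'s utility is
$$\sum_t\mathbf 1\{i\text{ is selected at }t\}\,(v_t^i-c_t^i)\,x_t^i-p(\tilde b^i)\ \le\ u(\tilde v^i;\tilde b^i),$$
where $p$ and $u$ refer to her copy. If she is truthful, then equality holds and $\tilde b^i=\tilde v^i$. So ex-post IR and the HIC bound follow from Theorem 3.1.

Under truthful bidding, Lemma A.2 shows that all copies allocate fully except with probability $O(n/T)$. The additional payments therefore collect the expected sum of second-highest values, up to $O(n)$. By Corollary 3.1, each copy collects its buyer's expected surplus up to $O(\sqrt T)$. At every stage, the second-highest value plus the surpluses equals the highest value.

(ii) We use the following facts from Myerson [1981]. Let $\varphi_t^i$ be the positive part of the ironed virtual value of $v_t^i$. For every non-decreasing $\bar x:[0,1]\to[0,1]$,
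$$\mathbb E\Big[v_t^i\bar x(v_t^i)-\int_0^{v_t^i}\bar x\Big]\le\mathbb E\big[\varphi_t^i(v_t^i)\bar x(v_t^i)\big].$$
Moreover, $\mathsf{Mye}=\sum_t\mathbb E[\max_i\varphi_t^i(v_t^i)]$.

We also have $\varphi_t^i(s)\le s$. This is immediate outside the ironed intervals. On an ironed interval $[s_1,s_2]$ of a distribution $F$, the ironed virtual value is
$$\frac{s_1(1-F(s_1))-s_2(1-F(s_2))}{F(s_2)-F(s_1)}\le s_1.$$

Fix $i$ and the entire value sequences of the other buyers. Buyer $i$ then faces an online, ex-post IR, $R$-HIC mechanism, and by independence the distribution of her values is unchanged. As before, we may assume $R>0$. Apply Lemma C.1 with $\varphi_t=\varphi_t^i(v_t^i)$ and take expectations over $v^i$:
$$\mathbb E_{v^i}[p^i]\le\mathbb E_{v^i}\Big[\sum_t\varphi_t^i(v_t^i)\,x_t^i\Big]+4\sqrt{\Gamma T}.$$
Here $x_t^i$ is her allocation probability. Average over the other buyers' values, sum over $i$, and use $\sum_ix_t^i\le1$. $\square$

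### D.2 Proof of Proposition 5.1

*Proof.* (i) Let phase $j$ consist of stages $2^j,\dots,2^{j+1}-1$. In each phase, run a fresh copy of Mechanism 1 with horizon $2^j$. In the constantly many phases with $K<4$, allocate nothing and charge nothing. The outcome of a phase depends only on its own bids, so the utilities and the gains from misreporting add across phases. Theorem 3.1 and the proof of Corollary 3.1 also cover the incomplete last phase. The total gain is $\sum_{1\le j\le\log T}O(2^j/j^2)=O(T/\log^2T)$. The total revenue loss is $\sum_{j\le\log T}O(2^{j/2})=O(\sqrt T)$.

(ii) Run Mechanism 1 with horizon $A$. Treat stage $t$ as $a_t$ consecutive unit stages, each with bid $b_t/a_t$ and forecast $\mu_t/a_t$. Allocate with the average of their probabilities, and charge the sum of their payments. Utilities are the same as in the simulated mechanism, so Theorem 3.1 gives ex-post IR and the HIC bound.

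The shortfall over an interval of unit stages is a sum of the variables $\mu_t-v_t$ with fixed weights in $[0,1]$. Since $\sum_ta_t^2\le A^{2-3\delta}$, Hoeffding's inequality shows that it exceeds $A^{1-\delta}$ with probability at most $\exp(-2A^\delta)$. Take a union bound over at most $A^2$ intervals and conclude as in Appendix B.5, using $\operatorname{Var}(\sum_tv_t)\le A\max_ta_t/4$. $\square$
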